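# One Standard Error Instead of a Union Bound: The Instance-wise Sample Complexity of Combinatorial and Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the least expected number of samples $T^*$ that a $\delta$-PAC algorithm can use on a given pure-exploration linear bandit instance. The known lower bound is $\rho^*\log(1/\delta)$, and the Gaussian-width upper bound can be $d$ times larger. We show that on every instance, up to an additive $O(d)$, $T^*$ exceeds the lower bound by at most a factor of order $\log(2+d/\log(1/\delta))$. This factor is optimal for every $d$ and $\delta$. We also find its asymptotic leading constant, which is $\sqrt{2/(\pi e)}$ for linear bandits and half of that for combinatorial bandits.

Our lower bounds hold at a single instance, against adaptive algorithms designed for that instance, and they apply to bipartite matchings. Both constants come from a sharp inequality for the time that a $z$-score can spend above a given level before a stopping time. Its extremal rule samples an arm until the empirical mean is within one standard error of a prediction. Finally, we give an algorithm that does not know the instance, is correct for all parameters, and pays a union bound over a model for the parameter instead of over the items.

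## 1 Introduction

Pure exploration problems ask how many measurements a sequential experiment needs to reach a reliable decision. We consider *transductive linear bandits* [8]. A learner knows a measurement set $\mathcal X\subset\mathbb R^d$ and an item set $\mathcal Z\subset\mathbb R^d$. It observes noisy values of $\langle x,\theta\rangle$ for measurements $x$ of its choice, and must find the item $z_*$ that maximizes $\langle z,\theta\rangle$. Best arm identification, Top-K, shortest paths and matchings are special cases.

Write $L=\log(1/\delta)$. A change of measure shows that order $\rho^*L$ samples are necessary, where $\rho^*$ is the value of an experimental design problem [8]. Katz-Samuels, Jain, Karnin and Jamieson [11] asked what else must be paid at moderate confidence. They replaced the union bound over $\mathcal Z$ by a squared Gaussian width $\gamma^*$, which can be as large as $d\rho^*$. They proved that $\gamma^*+\rho^*L$ samples suffice up to logarithmic factors and rounding. They also proved that non-interactive maximum likelihood needs this many, even if its design is chosen with knowledge of $\theta$. The corresponding question for adaptive algorithms was left open.

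Our goal is to determine how large a union bound a single instance can force on all adaptive algorithms. We make four contributions.

First, we prove that the worst-case ratio of $T^*$ to $\rho^*L$ has order $\log(2+d/L)$. When $\delta\to0$ and $d/L\to\infty$, the worst case is

$$T^*=\Big(\sqrt{\tfrac{2}{\pi e}}+o(1)\Big)\,\rho^*L\,\log\frac dL .$$

The unavoidable cost therefore multiplies $\log(1/\delta)$, whereas a union bound is added to it.

Second, we show that the Gaussian width is necessary for adaptive algorithms, in the worst case, exactly in the range $\gamma^*\lesssim\rho^*L\log(2+d/L)$.

Third, we prove the inequality for stopped Brownian motion that determines the leading constant, and we build our algorithm from its extremal stopping rule.

Finally, we remove the knowledge of $\theta$ when $\theta$ lies in a small model, such as the sparse vectors, while keeping correctness on all of $\mathbb R^d$.

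## 2 Preliminaries

The sets $\mathcal X$ and $\mathcal Z$ are finite, $\mathcal X$ spans $\mathbb R^d$, and $|\mathcal Z|\ge2$. Pulling $x$ returns $\langle x,\theta\rangle$ plus independent $N(0,1)$ noise. We assume that $z_*$ is unique and put $\Delta_z=\langle z_*-z,\theta\rangle$. Throughout, $\delta\in(0,1/8]$, and algorithms may randomize.

**Definition 1.** An algorithm is *$\delta$-PAC* if, for every $\theta'\in\mathbb R^d$ with a unique best item, it stops and returns that item with probability at least $1-\delta$.

**Definition 2.** The *instance-wise sample complexity* is $T^*=\inf\mathbb E_\theta[\tau]$, where $\tau$ is the number of pulls and the infimum is over $\delta$-PAC algorithms.

The algorithm in Definition 2 may be designed with $\theta$ in mind, like the oracle of [11], but it must be correct everywhere. Equivalently, $T^*$ is the best lower bound at $\theta$ that holds for all $\delta$-PAC algorithms.

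A design is a distribution $\lambda$ on $\mathcal X$ for which $A(\lambda)=\sum_x\lambda_xxx^\top$ is invertible. Let

$$\rho^*(\lambda)=\max_{z\ne z_*}\frac{\|z_*-z\|^2_{A(\lambda)^{-1}}}{\Delta_z^2},\qquad \gamma^*(\lambda)=\Big(\mathbb E_{\eta\sim N(0,I)}\max_{z\ne z_*}\frac{(z_*-z)^\top A(\lambda)^{-1/2}\eta}{\Delta_z}\Big)^2 ,$$

and let $\rho^*$ and $\gamma^*$ be their infima over designs. By [8, Theorem 1] and [11, Proposition 1],

$$T^*\ge\rho^*\log\tfrac1{2.4\delta}\ge\tfrac12\rho^*L,\qquad \gamma^*\le C\rho^*\min\{d,\log|\mathcal Z|\}.\tag{1}$$

**Combinatorial Bandits:** Here $\mathcal X=\{\mathbf e_1,\dots,\mathbf e_d\}$ and $\mathcal Z\subset\{0,1\}^d$. We identify items with sets.

**Example 1.** Let $\mathcal Z=\{\mathbf e_d\}\cup\{z\in\{0,1\}^d:z_d=0\}$ and $\theta=\Delta\mathbf e_d$, with $0<\Delta\le1$. Then $\rho^*=d^2/\Delta^2$, while

$$\gamma^*=\inf_\lambda\Delta^{-2}\Big(\sum_{i<d}(2\pi\lambda_i)^{-1/2}\Big)^2\ge\frac{(d-1)^3}{2\pi\Delta^2}.$$

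## 3 Review of Square-Root Boundaries

Suppose that $z_*$ is not optimal for $\theta'$, and put $\mu_x=\langle x,\theta'-\theta\rangle$. Some item $z\ne z_*$ satisfies $\langle z-z_*,\theta'-\theta\rangle\ge\Delta_z$. By Cauchy–Schwarz,

$$\sum_x\lambda_x\mu_x^2=\|\theta'-\theta\|_{A(\lambda)}^2\ge1/\rho^*(\lambda).\tag{2}$$

To certify $z_*$ it is enough to rule out (2), which involves no maximum over items. What remains unknown is the scale of the discrepancy. It may be small on many arms or large on a few.

We therefore want a test of one arm that detects a drift $u$ with probability proportional to $u^2$ over many scales. Consider a Brownian motion $Y$ with drift $u$, and the rule

$$\sigma_\infty=\inf\{t\ge1:Y_t\le\sqrt t\},$$

which continues while the empirical mean is more than one standard error above zero. It is classical that the boundary $\sqrt t$ is critical for Wald's identity [3, 4, 16]. In particular, $\sigma_\infty$ has infinite mean when $u=0$, but its truncated mean grows only logarithmically.

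The next two lemmas show that this rule is extremal for our problem. Let $\phi$ be the standard normal density, and define

$$c_*=2\phi(1)=\sqrt{\tfrac2{\pi e}},\qquad \chi(dx)=\frac{(x^2-1)\phi(x)}{\phi(1)}\,\mathbf 1\{x\ge1\}\,dx .$$

Since $(x\phi(x))'=-(x^2-1)\phi(x)$, the measure $\chi$ is a probability measure with tail $xe^{(1-x^2)/2}$.

**Lemma 1 (Occupation inequality).** *Let $W$ be a standard Brownian motion in some filtration, and let $\tau$ be a stopping time with finite mean. For every continuous nondecreasing $w:[0,\infty)\to[0,\infty)$,*

$$\mathbb E\int_0^\tau w\big(|W_t|/\sqrt t\big)\,dt\le\mathbb E[\tau]\int w\,d\chi .$$

Thus, whatever the stopping rule, the $z$-score spends at most a fraction $xe^{(1-x^2)/2}$ of the expected time above a level $x\ge1$.

To obtain a finite mean, fix $R\ge2$. Set $\sigma_R=\sigma_\infty$ if $\sigma_\infty\le R^2$, and otherwise set

$$\sigma_R=R^2+\inf\{s\ge0:\ Y_{R^2+s}-Y_{R^2}\le s/R-R\}.$$

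Let $\kappa(u)$ be the probability that $\sigma_R=\infty$ under drift $u$. Write $\mathbb E_0$ for expectation under zero drift.

**Lemma 2 (One-standard-error test).** *For every $\epsilon>0$ there are $R,M\ge2$ such that*

$$\mathbb E_0[\sigma_R]\le(1+\epsilon)\,c_*I,\qquad\text{where } I=\int_{1/M}^M\kappa(u)\,u^{-3}\,du .$$

## 4 The true sample complexity

We begin with the lower bounds. In each of them $\theta$ can be rescaled so that $\rho^*$ takes any prescribed value. They are therefore unrelated to the cost of pulling each arm once. Let $\mathrm{kl}$ denote binary relative entropy. Recall that $\mathrm{kl}(1-\delta,\delta)\ge L/2$, and that $\mathrm{kl}(1-\delta,\delta)\sim L$ as $\delta\to0$.

**Theorem 1 (Lower bound for adaptive algorithms).** *For every $\epsilon>0$ there is $C_\epsilon$ such that, whenever $d\ge C_\epsilon L$, some instance in dimension $d$ has*

$$T^*\ge(1-\epsilon)\,c_*\,\rho^*\,\mathrm{kl}(1-\delta,\delta)\,\log(d/L).$$

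*Some combinatorial instance satisfies the same bound with $c_*/2$ in place of $c_*$.*

These instances have exponentially many items. The next theorem uses so few items that the entire union bound is necessary.

**Theorem 2 (The Gaussian width can be necessary).** *There are universal $c,C>0$ such that, for every integer $K\ge1$ and every $d\ge C4^KL$, some combinatorial instance in dimension $d$ has*

$$\log|\mathcal Z|\le CKL\qquad\text{and}\qquad T^*\ge cK\rho^*L .$$

*By (1), this instance has $T^*\gtrsim\rho^*\log|\mathcal Z|\gtrsim\gamma^*$.*

The logarithmic factor also occurs in a standard combinatorial class.

**Proposition 1.** *For every $\delta$ there are arbitrarily large bipartite graphs with $d$ edges, and edge means $\theta$, for which identifying the best perfect matching has $T^*\ge c\rho^*L\log(2+d/L)$. The constant $c>0$ is universal.*

## 5 Fixed Confidence Setting Algorithms

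Algorithm 1 verifies a reference parameter $\theta$. It either accepts or runs forever, in the manner of a test of power one [15].

We describe it in continuous time. For each arm $x$, join the partial sums of the residuals $y-\langle x,\theta\rangle$ by independent Brownian bridges. If the true parameter is $\theta'$, this gives independent Brownian motions $Y_x$ with drifts $\mu_x=\langle x,\theta'-\theta\rangle$. Reading $Y_x$ up to time $t$ takes at most $t+1$ pulls.

To *run a stopping rule on $x$ with sign $s$ and scale $h$* is to apply it to

$$t\mapsto s\,\big(Y_x(t_0+h^2t)-Y_x(t_0)\big)/h,$$

where $t_0$ is the time already used on $x$. This process has drift $s\mu_xh$, and each unit of its time uses $h^2$ units of $Y_x$. Besides $\sigma_R$, we use the guard rule $\sigma_{\rm g}=\inf\{t\ge8:|Y_t|\le t/2\}$.

> **Algorithm 1: Verify**
>
> **Input:** reference $\theta$; design $\lambda$ with $m$ support points; $\rho>0$; level $\delta$; $\epsilon\in(0,1/2]$; a nonempty set of signs $\Sigma_x\subseteq\{\pm1\}$ for each arm.
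>
> 1. Take $R,M,I$ from Lemma 2. Set $L'=L/(1-\epsilon)$, $h_0^2=\rho L'/(mM^2)$ and $h_1^2=M^2\rho/\epsilon$.
> 2. For each $x$ in the support, run $\sigma_{\rm g}$ on $x$ with sign $+1$ and scale $\sqrt{\rho L'(\lambda_x+1/m)}$.
> 3. For each $x$ in the support and each $s\in\Sigma_x$, draw an independent Poisson process on $[h_0,h_1]$ with intensity $\rho L'\lambda_xI^{-1}h^{-3}dh$. It is empty if $h_1\le h_0$. For each of its points $h$, run $\sigma_R$ on $x$ with sign $s$ and scale $h$.
> 4. Accept when all runs have stopped.

**Lemma 3.** *Let $a_x=\max_{s\in\Sigma_x}(s\mu_x)_+$. If $\sum_x\lambda_xa_x^2\ge1/\rho$, then Algorithm 1 accepts with probability at most $\delta$. If $\theta'=\theta$, the expected time it uses on an arm $x$ in the support is at most*

$$\rho L'\Big[14\big(\lambda_x+\tfrac1m\big)+(1+\epsilon)\frac{c_*|\Sigma_x|}2\,\lambda_x\log_+\frac{M^4m}{\epsilon L'}\Big].$$

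Running Algorithm 1 alongside any $\delta$-PAC algorithm gives the following.

**Theorem 3.** *For every $\epsilon>0$ there is $C_\epsilon$ such that every instance satisfies*

$$T^*\le(1+\epsilon)\,c_*\,\rho^*L\log(2+d/L)+C_\epsilon(\rho^*L+d).$$

*For combinatorial instances, $c_*$ can be replaced by $c_*/2$.*

To set aside the rounding term $d$, let $\mathsf W(d,\delta)$ be the supremum of $T^*/(\rho^*L)$ over instances in dimension $d$ with $\rho^*\ge d$. Theorems 1 and 3, together with (1), determine it.

**Corollary 1.** *For all $d$ and all $\delta\le1/8$, $\mathsf W(d,\delta)$ is within universal constant factors of $\log(2+d/L)$. If $\delta\to0$ and $d/L\to\infty$, then*

$$\mathsf W(d,\delta)\sim\sqrt{\tfrac2{\pi e}}\,\log(d/L).$$

*The same statements hold over combinatorial instances, with leading constant $1/\sqrt{2\pi e}$.*

The concentration argument of [11] gives a second upper bound.

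**Proposition 2.** *Every instance satisfies $T^*\le C(\gamma^*+\rho^*L+d)$.*

Combining the two,

$$T^*\lesssim\rho^*L+\min\big\{\gamma^*,\ \rho^*L\log(2+d/L)\big\}+d .$$

As $K$ ranges from $1$ to order $\log(d/L)$, Theorem 2 attains this bound at every order of magnitude that it can take relative to $\rho^*L$.

### 5.1 An algorithm that does not know the instance

No single algorithm is close to $T^*$ on all instances [5, Theorem 1.9]. It can be close on all instances of a small model, without assuming that the model is true.

Let $\Theta_0$ be a union of $N$ affine subspaces of dimension at most $s$, and let $B>0$. For example, the $s$-sparse vectors have $N=\binom ds$.

**Theorem 4.** *There is an algorithm, depending only on $\mathcal X,\mathcal Z,\Theta_0,B,\delta$, that is $\delta$-PAC on all of $\mathbb R^d$ and has the following property. If $\theta\in\Theta_0$ and $\max_z\Delta_z\le B$, then with probability at least $1-\delta$ it uses at most*

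$$C\rho^*\big(J+\log(2d)\big)\big(s+\log(NJ/\delta)\big)+CdJ$$

*samples, where $J=\lceil\log_2(2B/\min_{z\ne z_*}\Delta_z)\rceil$.*

In Example 1, take the $1$-sparse model, a constant $\delta$, and $\Delta\le B\le\mathrm{poly}(d)\Delta$. The algorithm uses $O(d^2\log^2(d)/\Delta^2)$ samples, whereas $\gamma^*$ has order $d^3/\Delta^2$.

## 6 Discussion and Prior Art

**Instance-wise upper bounds:** The closest work is that of Chen, Gupta, Li, Qiao and Wang [5]. They distinguish $\mu=0$ from $\|\mu\|_2\ge1$ with $\tilde O(d)$ coordinate pulls, and deduce $T^*\le\rho^*\,\mathrm{poly}(\log d,L)$ on one family of combinatorial instances. The idea of certifying an answer through such a test is theirs, and it anticipates the qualitative content of Theorem 3. We determine the exact order and constant, and prove the matching lower bounds.

Dividing effort among scales goes back to Levin [13]. Separating exploration from verification follows Karnin [10]. The elimination stage of Theorem 4 is adapted from [8].

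**Lower bounds:** For a fixed instance, the change-of-measure bound is tight as $\delta\to0$ [9, 7]. The known moderate-confidence terms of [17, 1] concern averages over permutations of an instance, and the $\log|\mathcal Z|$ term of [5] concerns a worst case over a family. They do not constrain an algorithm built for one instance.

To our knowledge, Theorems 1 and 2 are the first to show that $T^*/(\rho^*L+d)$ is unbounded. Lee and Valiant [12] also reduce an adaptive problem with a product prior to a bound on information per sample for one arm. Our potentials follow the self-similar method of Davis [6]. We have not seen Lemma 1 elsewhere.

**The power of adaptivity:** Maiti, Xu and Jamieson [14] study minimax $\varepsilon$-best arm identification. They show that a Gaussian width characterizes fixed designs, and they construct an arm set on which adaptivity gains a polynomial factor. Their construction estimates a Euclidean norm using random directions in the unit ball, with no logarithmic loss. Our lower bounds use coordinate measurements, for which that loss is unavoidable.

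**Limitations:** We determine $T^*$ on every instance up to a factor $\log(2+d/L)$ and an additive $O(d)$, and we determine the worst case of that factor. We do not have a constant-factor formula for each individual instance. We assume Gaussian noise and do not address the computation of $\lambda$.

## A Outline and Notation

Appendix B proves the lower bounds and Appendix C the upper bounds. Appendix D proves Lemmas 1 and 2. The letters $c,C$ denote positive universal constants that may change between lines. We use two standard facts.

**(F1)** For every design $\lambda$ and $\epsilon\in(0,1)$, there is a design $\lambda'$ with at most $Cd/\epsilon^2$ support points and $A(\lambda')\succeq(1-\epsilon)A(\lambda)$. This is the theorem of [2] applied to the vectors $\sqrt{\lambda_x}\,(x,1)\in\mathbb R^{d+1}$. The last coordinate controls the total weight.

**(F2)** For every distribution $\pi$ on $\{0,1\}^n$ and $\eta\in(0,1)$, there is a distribution $\hat\pi$ with at most $Cn/\eta^2$ support points such that $|\hat\pi(H)-\pi(H)|\le\eta$ for all half-spaces $H$. This is the uniform law of large numbers for VC classes [18, Section 8.3].

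## B Lower Bound Proofs

In this appendix $\mathcal X$ is the standard basis. Fix a $\delta$-PAC algorithm with $\mathbb E_\theta[\tau]<\infty$, and let $E$ be the event that it stops and returns $z_*$. Unmarked expectations are under $\theta$.

Realize the $k$-th reward of arm $i$ as $\theta_i+W_i(k)-W_i(k-1)$, with independent standard Brownian motions $W_i$. Let $N_i$ be the number of pulls of arm $i$. Then $N_i$ is a stopping time for the filtration of $W_i$, enlarged at time zero by all other paths and the algorithm's random seed. Put

$$\ell_i(a)=\exp\big(aW_i(N_i)-a^2N_i/2\big).$$

On $\{\tau<\infty\}$, the likelihood ratio of $\theta+a\mathbf 1_S$ to $\theta$ is $\prod_{i\in S}\ell_i(a)$.

If $z_*$ is strictly suboptimal for $\theta'$, then $\mathbb P_{\theta'}(E)\le\delta$, even when $\theta'$ has several best items. Indeed, $\theta'$ is a limit of parameters with a unique best item other than $z_*$, and $\mathbb P_{\theta'}(E,\tau\le t)$ is continuous in $\theta'$ for each $t$.

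For $q\in(0,1/2]$, define $f_q(\ell)=-q^{-1}\log(1-q+q\ell)$.

**Lemma 4.** *Let $S$ contain each element of a set $U$ of arms independently with probability $p\le q$. Suppose that $z_*$ is strictly suboptimal for $\theta+a\mathbf 1_S$ with probability at least $1-\beta$, where $\beta\le\delta$. Then*

$$\mathrm{kl}(1-\delta,\delta+\beta)\le p\sum_{i\in U}\mathbb E f_q(\ell_i(a)).$$

*Proof.* The mixture likelihood ratio is $\bar\ell=\prod_{i\in U}(1-p+p\ell_i(a))$. It satisfies $\mathbb E[\bar\ell]\le1$ and $\mathbb E[\bar\ell\,\mathbf 1_E]\le\delta+\beta$, while $\mathbb P_\theta(E)\ge1-\delta$. Jensen's inequality on $E$ and on its complement gives $\mathbb E[-\log\bar\ell]\ge\mathrm{kl}(1-\delta,\delta+\beta)$.

Also $-\log\bar\ell=p\sum_if_p(\ell_i(a))$. Finally $f_p\le f_q$, because $p\mapsto-\log(1+p(\ell-1))$ is convex and vanishes at zero. ∎

The next lemma says that one arm cannot be fully informative about many amplitudes at once.

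**Lemma 5.** *We have $\mathbb Ef_q(\ell_i(a))\ge0$. For every $b>0$ there is $C_b$ such that, for $0<a_0<a_1$,*

$$\int_{a_0\le|a|\le a_1}\mathbb Ef_q(\ell_i(a))\,\frac{da}{|a|^3}\le\Big(\frac{1+1/b}{(1-q)c_*}+C_b\,q\log\frac{a_1}{a_0}\Big)\mathbb E[N_i].$$

*Proof.* **Step 1: Itô's formula.** Let

$$\psi(\ell)=\ell^2f_q''(\ell)=\frac{q\ell^2}{(1-q+q\ell)^2}.$$

This function is increasing and at most $4q\ell^2$. Since $|\ell f_q'(\ell)|\le1/q$ and $\mathbb E[N_i]<\infty$, the stochastic integral in Itô's formula has mean zero. Hence

$$\mathbb Ef_q(\ell_i(a))=\frac{a^2}2\,\mathbb E\int_0^{N_i}\psi\big(e^{aW_i(t)-a^2t/2}\big)\,dt\ \ge0 .$$

**Step 2: Integrate over amplitudes.** Fix $t$, and put $x=|W_i(t)|/\sqrt t$ and $v=|a|\sqrt t$. If $v\le b$ or $aW_i(t)\le0$, the integrand is at most $4qe^{2bx}$. Therefore

$$\frac12\int_{a_0\le|a|\le a_1}\psi\big(e^{aW_i(t)-a^2t/2}\big)\frac{da}{|a|}\le4q\log\frac{a_1}{a_0}\,e^{2bx}+g(x),$$

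where $g(x)=\frac12\int_b^\infty\psi(e^{vx-v^2/2})\,dv/v$. Both terms on the right are continuous and nondecreasing in $x$, so Lemma 1 applies. Take $C_b=4\int e^{2bx}\chi(dx)$. It remains to bound $\int g\,d\chi$.

**Step 3: The constant.** Write $\psi(e^s)=e^s\omega(s)$, where $\omega(s)=qe^s/(1-q+qe^s)^2$ and $\int_{\mathbb R}\omega=1/(1-q)$. Use $\phi(x)e^{vx-v^2/2}=\phi(x-v)$ and substitute $x=v+y$. This gives

$$\int g\,d\chi=\frac1{c_*}\int_{\mathbb R}\phi(y)\int_{v\ge\max(b,1-y)}\frac{(v+y)^2-1}{v}\,\omega\big(v^2/2+vy\big)\,dv\,dy .$$

The fraction is at most $(1+|y|/b)(v+y)$, and $v+y>0$ is the derivative of $v^2/2+vy$ in $v$. So the inner integral is at most $(1+|y|/b)/(1-q)$. Since $\int|y|\phi(y)dy\le1$, the lemma follows. ∎

### B.1 Proof of Theorem 1

Let $\Lambda=\log(d/L)$. All $o(1)$ terms refer to $\Lambda\to\infty$ with $\epsilon\in(0,1)$ fixed, uniformly in $\delta$.

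**Step 1: The instance.** Fix $\rho>0$ and let $n=d-\lfloor\sqrt d\rfloor$. The items are $0$ and all vectors

$$\pm\mathbf 1_S+\mathbf e_{n+j},\qquad S\subseteq[n],\quad|S|=j^2,\quad j\ge1 .$$

For the combinatorial instance, keep only the plus sign. Set $\theta_i=0$ for $i\le n$, and $\theta_{n+j}=-\sqrt{(j^2+1)d/\rho}$. Then $z_*=0$, and the uniform design shows that $\rho^*\le\rho$.

**Step 2: One prior for each amplitude.** For an amplitude $a$ of an allowed sign, let $p=(1+\epsilon)/(\rho a^2)$. Put $q=\Lambda^{-2}$, and consider the amplitudes with $L\Lambda/n\le p\le q$. They form a range $a_0\le|a|\le a_1$ with $\log(a_1/a_0)=(1/2-o(1))\Lambda$.

Let $S\subseteq[n]$ contain each arm independently with probability $p$. By the Chernoff bound, $|S|\ge(1-\epsilon/3)np$ except with probability at most $e^{-\epsilon^2L\Lambda/18}=o(1)\delta$. In that case $j=\lfloor\sqrt{|S|}\rfloor$ satisfies

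$$\frac{a^2j^4}{j^2+1}\ge(1-o(1))(1-\epsilon/3)(1+\epsilon)\frac n\rho>\frac d\rho .$$

So an item built from $j^2$ elements of $S$, with the sign of $a$, has positive value under $\theta+a\mathbf 1_S$. Lemma 4 now gives

$$(1-o(1))\,\mathrm{kl}(1-\delta,\delta)\le\frac{1+\epsilon}{\rho a^2}\sum_{i\le n}\mathbb Ef_q(\ell_i(a)).$$

**Step 3: Add the scales.** Integrate against $da/|a|$ over both signs, and apply Lemma 5 with $b=1/\epsilon$. Since $q\log(a_1/a_0)=o(1)$,

$$(1-o(1))\,\mathrm{kl}(1-\delta,\delta)\,\Lambda\le\frac{(1+\epsilon)^2+o(1)}{\rho\,c_*}\,\mathbb E_\theta[\tau].$$

With only positive amplitudes, the left side is halved. Using $\rho\ge\rho^*$ and adjusting $\epsilon$ proves both claims. ∎

### B.2 Proof of Theorem 2

We may assume $L\ge16$. Indeed, running a constant number of copies of a $1/8$-PAC algorithm in parallel, with a majority vote, gives an $e^{-16}$-PAC algorithm.

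**Step 1: The instance.** Fix $\alpha>0$. Let $n=4^K\lceil8L\rceil$ and $\eta=e^{-KL}$. We use $n+K\le2n$ coordinates and leave the others idle.

For $j\in[K]$, let $p_j=4^{-j}$ and $a_j=\alpha2^j$, so that $p_ja_j^2=\alpha^2$. Let $\pi_j$ be the product Bernoulli$(p_j)$ law on subsets of $[n]$, and let $\hat\pi_j$ be its approximation from (F2).

The items are $\emptyset$ and the sets $S\cup\{n+j\}$, where $S$ is in the support of $\hat\pi_j$ and $np_j/2\le|S|\le2np_j$. Thus $\log|\mathcal Z|\le CKL$. Set $\theta_{n+j}=-a_jnp_j/4$ and all other means to zero. Then $z_*=\emptyset$, and sampling the used coordinates uniformly gives

$$\rho^*\le\max_j\frac{2n\cdot3np_j}{(a_jnp_j/4)^2}=\frac{96}{\alpha^2}.$$

By the Chernoff bound and (F2), a set drawn from $\hat\pi_j$ violates the size constraint with probability at most $2\delta+2\eta\le4\delta$. Any other set $S$ in the support makes $z_*$ strictly suboptimal under $\theta+a_j\mathbf 1_S$. Hence

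$$\mathbb E\Big[\mathbf 1_E\;\mathbb E_{S\sim\hat\pi_j}\prod_{i\in S}\ell_i(a_j)\Big]\le5\delta .\tag{3}$$

Put $T=\alpha^2\mathbb E_\theta[\tau]$. We will show that $T\ge KL/192$, and may assume that $T\le KL/64$.

**Step 2: Truncate the likelihood ratios.** Fix $j$ and drop it from the notation. Let $\varsigma_i$ be the first time that $e^{aW_i(t)-a^2t/2}$ reaches $2$, and let $\tilde\ell_i=\ell_i(a)\mathbf 1\{N_i<\varsigma_i\}$. Write $W_i^*=\sup_{t\le N_i}W_i(t)$. Optional stopping gives

$$\mathbb E[1-\tilde\ell_i]=2\,\mathbb P(\varsigma_i\le N_i)\le2\,\mathbb P\big(W_i^*\ge(\log2)/a\big).$$

Since $(1-0)^2=(1-2)^2$, the quantity $(1-\tilde\ell_i)^2$ is the squared increment of the exponential martingale stopped at $N_i\wedge\varsigma_i$. The Itô isometry gives $\mathbb E(1-\tilde\ell_i)^2\le4a^2\mathbb E[N_i]$. Define

$$Q=p\sum_{i\le n}(1-\tilde\ell_i)^2,\qquad\bar G=\prod_{i\le n}(1-p+p\tilde\ell_i).$$

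Then $\mathbb E[Q]\le4T$. Using $-\log(1-y)\le y+y^2$ for $|y|\le1/4$,

$$D_j:=\mathbb E[-\log\bar G]\le2p_j\sum_i\mathbb P\big(W_i^*\ge(\log2)/a_j\big)+4p_jT .$$

**Step 3: Choose a scale.** Summing a geometric series,

$$\sum_jp_j\mathbf 1\{W_i^*\ge(\log2)/a_j\}\le\frac43\Big(\frac{\alpha W_i^*}{\log2}\Big)^2 .$$

Doob's inequality gives $\mathbb E[(W_i^*)^2]\le4\mathbb E[N_i]$. Therefore $\sum_jD_j\le24T$, and we fix $j$ with $D_j\le24T/K$.

The variable $\bar G$ is at most a likelihood ratio, so $\mathbb E(\log\bar G)_+\le1$ and $\mathbb E(-\log\bar G)_+\le24T/K+1$. By Markov's inequality, with probability at least $1/4$ the event $E$ occurs together with

$$Q\le16T\qquad\text{and}\qquad\bar G\ge e^{-96T/K-4}.\tag{4}$$

**Step 4: Pass to the small family.** Fix an outcome satisfying (4), and let $G(S)=\prod_{i\in S}\tilde\ell_i$. By independence, $\mathbb E_\pi G=\bar G$ and

$$\mathbb E_\pi G^2=\bar G^2\prod_i\Big(1+\frac{p(1-p)(1-\tilde\ell_i)^2}{(1-p+p\tilde\ell_i)^2}\Big)\le\bar G^2e^{2Q}.$$

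For $t>0$, the set $\{G\ge t\}$ is the intersection of $\{0,1\}^n$ with a half-space. To see this, take logarithms and give each zero factor a sufficiently negative weight.

Let $H=\bar Ge^{2Q}$. By (F2) and the inequality $(G-H)_+\le G^2/(4H)$,

$$\mathbb E_{\hat\pi}G\ge\mathbb E_\pi\min(G,H)-\eta H\ge\bar G\big(\tfrac34-\eta e^{2Q}\big)\ge\bar G/2 .$$

The last step uses $\eta e^{2Q}\le e^{-KL/2}\le1/4$.

Inserting this in (3) gives $5\delta\ge\frac18e^{-96T/K-4}$. Since $L\ge16$, we obtain $T\ge KL/192$. ∎

### B.3 Proof of Proposition 1

**Step 1: The graph.** Fix $\alpha>0$ and an integer $K\ge2$. Let $n_j=4^j\lceil30L\rceil$ for $j\in[K]$, and let $n=n_K$.

Build a digraph with hubs $0,\dots,n$. Step $i$ consists of $K$ routes from hub $i-1$ to hub $i$, each having two arcs and its own middle vertex. For each $j$, divide the steps into consecutive blocks of length $n_j$. Give each block a back arc from its last hub to its first, with mean $-\alpha\sqrt{n_j}$.

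Form a bipartite graph with two copies $v,v'$ of each vertex. It has an edge $vv'$ for each vertex and an edge $uv'$ for each arc $(u,v)$. All means not yet specified are zero. The number of edges satisfies $Kn\le d\le6Kn$, so $\log(2+d/L)\le CK$.

Perfect matchings correspond to collections of vertex-disjoint directed cycles, and $z_*$ is the empty collection. Suppose a collection uses back arcs whose blocks have total length $r$. It then takes $r$ forward steps, differs from $z_*$ in at most $6r$ edges, and has gap at least $\alpha\sqrt r$. The uniform design gives $\rho^*\le36Kn/\alpha^2$.

**Step 2: The priors.** Fix a block of length $n_j$ and an amplitude $a\in[3\alpha/\sqrt{n_j},\,6\alpha/\sqrt{n_j}]$. Independently with probability $1/K$, raise the first arc of each route in the block by $a$.

Each step has a raised route with probability at least $1-1/e$. By Hoeffding's inequality, at least half of the steps have one, except with probability $\delta$. In that case the block contains a cycle of positive value.

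Apply Lemma 4 with $p=q=1/K$, note that $\mathrm{kl}(1-\delta,2\delta)\ge cL$, and sum over the blocks of length $n_j$:

$$cL\,\frac n{n_j}\le\frac1K\sum_i\mathbb Ef_{1/K}(\ell_i(a)).$$

**Step 3: Add the scales.** The $j$-th range of amplitudes has $\int a^{-3}da=n_j/(24\alpha^2)$. The $K$ ranges tile an interval with $\log(a_1/a_0)=K\log2$. Lemma 5 with $b=1$ gives $cKLn/\alpha^2\le C\,\mathbb E_\theta[\tau]/K$. Hence $\mathbb E_\theta[\tau]\ge cK\rho^*L$. ∎

## C Fixed Confidence Upper Bound Proofs

### C.1 Proof of Lemma 3

**Step 1: The guard.** Under zero drift, $\mathbb E_0[\sigma_{\rm g}]\le8+\int_8^\infty2e^{-t/8}dt\le14$.

Under drift $u\ge1$, write $Y_t=ut+W_t$ and $v=u-1/2$. Stopping requires $W_t\le-vt$ for some $t\ge8$. The martingale $e^{-vW_t-v^2t/2}$ must then reach $e^{4v^2}\ge e^{u^2}$. By Ville's inequality and symmetry, the guard stops with probability at most $e^{-u^2}$ whenever $|u|\ge1$.

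**Step 2: Expected time.** The guard contributes $14\rho L'(\lambda_x+1/m)$. For each sign, the Poisson runs contribute

$$\frac{\rho L'\lambda_x}I\,\mathbb E_0[\sigma_R]\,\log_+\frac{h_1}{h_0}.$$

Now apply Lemma 2 and $h_1^2/h_0^2=M^4m/(\epsilon L')$.

**Step 3: Correctness.** Given the Poisson points, the strong Markov property shows that the acceptance probability is the product of the stopping probabilities of the runs. Consider an arm with $a_x^2\ge\epsilon/\rho$. We claim that all its runs stop with probability at most $e^{-\rho L'\lambda_xa_x^2}$.

If $a_x^2>m/(\rho L')$, the guard sees a drift $u$ with $u^2\ge\max(1,\rho L'\lambda_xa_x^2)$, and Step 1 proves the claim.

Otherwise $a_xh_0\le1/M$ and $a_xh_1\ge M$. For the sign with $s\mu_x=a_x$, the Laplace functional of the Poisson process shows that all runs stop with probability

$$\exp\Big(-\frac{\rho L'\lambda_x}I\int_{h_0}^{h_1}\kappa(a_xh)\frac{dh}{h^3}\Big)=\exp\Big(-\frac{\rho L'\lambda_xa_x^2}I\int_{a_xh_0}^{a_xh_1}\kappa(u)\frac{du}{u^3}\Big).$$

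The last integral is at least $I$, which proves the claim.

The arms with $a_x^2<\epsilon/\rho$ contribute at most $\epsilon/\rho$ to $\sum_x\lambda_xa_x^2$. By independence across arms, the acceptance probability is at most $e^{-(1-\epsilon)L'}=\delta$. ∎

### C.2 Proof of Theorem 3

Assume $\epsilon\le1/2$. By (F1), there is a design with $m\le Cd/\epsilon^2$ support points and $\rho:=\rho^*(\lambda)\le(1+\epsilon)\rho^*$. Run Algorithm 1 at level $(1-\epsilon)\delta$, and note that $\log\frac1{(1-\epsilon)\delta}\le(1+\epsilon)L$.

In general, use both signs for every arm. By (2), the hypothesis of Lemma 3 holds whenever $z_*$ is not optimal for the true parameter.

In the combinatorial case, use only the sign $+1$ if $i\notin z_*$, and only $-1$ if $i\in z_*$. If $z_*$ is not optimal, some $z\ne z_*$ satisfies

$$\sum_{i\in z\triangle z_*}a_i\ge\langle z-z_*,\mu\rangle\ge\Delta_z .$$

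Cauchy–Schwarz again gives $\sum_i\lambda_ia_i^2\ge1/\rho$.

After every $\lceil1/\epsilon\rceil$ pulls of Algorithm 1, give one separate pull to an $\epsilon\delta$-PAC fallback algorithm, such as that of [11]. Return $z_*$ if Algorithm 1 accepts first, and otherwise return the fallback's answer. This procedure fails only if Algorithm 1 accepts wrongly or the fallback fails. It is therefore $\delta$-PAC.

Under $\theta$, its expected number of pulls is at most $1+\epsilon$ times the sum of $m$ and the times in Lemma 3. The logarithm there is at most $\log(2+d/L)+C_\epsilon$. Adjusting $\epsilon$ finishes the proof. ∎

### C.3 Proof of Proposition 2

Let $\|\mu\|_{\mathcal Z}=\max_{z\ne z_*}|\langle z-z_*,\mu\rangle|/\Delta_z$. Average near-optimal designs for $\rho^*$ and $\gamma^*$, and apply (F1). The resulting design has $O(d)$ support points and $\rho^*(\lambda)\le C\rho^*$. By the Sudakov–Fernique inequality, $\gamma^*(\lambda)\le C(\gamma^*+\rho^*)$. Moreover,

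$$\mathbb E\|A(\lambda)^{-1/2}\eta\|_{\mathcal Z}\le2\sqrt{\gamma^*(\lambda)}+\sqrt{\rho^*(\lambda)} .$$

In round $j\ge1$, pull each arm $\lceil n_j\lambda_x\rceil$ times, where $n_j=C(\gamma^*+\rho^*(L+j))$. Form the least squares estimate $\hat\theta_j$ from these pulls. Under any $\theta'$, Gaussian concentration gives $\|\hat\theta_j-\theta'\|_{\mathcal Z}<1/2$ except with probability $\delta2^{-j-1}$.

Accept at the first round with $\|\hat\theta_j-\theta\|_{\mathcal Z}<1/2$. If $z_*$ is not optimal for $\theta'$, then $\|\theta'-\theta\|_{\mathcal Z}\ge1$, so acceptance has probability at most $\delta/2$. Under $\theta$, the expected cost is $O(n_1+d)$. Interleave with a $\delta/2$-PAC fallback as in C.2. ∎

### C.4 Proof of Theorem 4

Alternate pulls between a $\delta/2$-PAC fallback and the procedure below, which has three stages. Each estimate and each test uses fresh samples.

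**Step 1: Least squares in the model.** Pull each arm $\lceil n\lambda_x\rceil$ times and minimize the squared error over $\Theta_0$. If $\theta\in\Theta_0$, then with probability at least $1-\beta$,

$$n\|\hat\theta-\theta\|^2_{A(\lambda)}\le C\big(s+1+\log(N/\beta)\big).\tag{5}$$

To see this, let $v$ be the vector of prediction errors and $\xi$ the noise vector. Optimality gives $\|v\|^2\le2\langle\xi,v\rangle$. The vector $v$ lies in one of $N$ fixed subspaces of dimension at most $s+1$. A chi-square tail bound for the projections of $\xi$ onto these subspaces gives (5).

**Step 2: Estimate the gaps.** Let $\mathcal Z_1=\mathcal Z$ and $\epsilon_k=B2^{-k}$. In round $k$, use (F1) to choose a design with $O(d)$ support points whose value

$$v_k=\max_{z,z'\in\mathcal Z_k}\|z-z'\|^2_{A(\lambda)^{-1}}$$

is within a factor $2$ of the infimum. Apply Step 1 with $n=Cv_k\epsilon_k^{-2}(s+\log(Nk/\delta))$. Eliminate every $z$ with $\max_{z'\in\mathcal Z_k}\langle z'-z,\hat\theta\rangle>\epsilon_k/2$, and record $g_z=\epsilon_k/4$. Continue until one item $\hat z$ remains.

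Suppose that $\theta\in\Theta_0$ and all gaps are at most $B$. By (5), except with probability $\delta/3$, in every round $k$ all differences between active items are estimated to within $\epsilon_k/4$. On this event, induction shows that:

- $z_*$ is never eliminated;
- every item in $\mathcal Z_k$ has $\Delta_z\le2\epsilon_k$;
- every item eliminated in round $k$ has $\Delta_z>\epsilon_k/4$.

It follows that $v_k\le32\epsilon_k^2\rho^*$, that there are at most $J$ rounds, and that $\Delta_z/8\le g_z\le\Delta_z$.

**Step 3: Fit a reference.** Choose a design $\lambda$ with $m=O(d)$ support points that minimizes, within a constant factor,

$$\rho:=4\max_{z\ne\hat z}\|z-\hat z\|^2_{A(\lambda)^{-1}}/g_z^2 .$$

By mixing with the uniform law on the support, we may assume $\lambda_x\ge1/(2m)$ there. On the event of Step 2, $\rho\le C\rho^*$.

Consider Algorithm 1 with this design and radius, both signs, level $1/8$ and $\epsilon=1/2$. By Lemma 3, if its reference is correct, it uses expected time at most $D\lambda_x$ on arm $x$, where $D=C\rho\log(2d)\ge\rho$.

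Apply Step 1 with $n=CD(s+\log(N/\delta))$ to obtain $\tilde\theta$. If $\theta\in\Theta_0$, then except with probability $\delta/3$,

$$\|\tilde\theta-\theta\|_{A(\lambda)}^2\le1/(64D).\tag{6}$$

Check that $\langle\hat z-z,\tilde\theta\rangle\ge g_z/2$ for every $z\ne\hat z$. If the check fails, leave the decision to the fallback. On the event of Step 2 and (6), the check succeeds by Cauchy–Schwarz.

**Step 4: Verify.** Run Algorithm 1 with reference $\tilde\theta$ on successive unused parts of the paths, $\lceil CL\rceil$ times. Abort each repetition after total time $16D$. Return $\hat z$ if a majority of the repetitions accept. Otherwise leave the decision to the fallback.

Suppose the check in Step 3 succeeded but $\hat z$ is not optimal for the true parameter $\theta'\in\mathbb R^d$. Then $\|\theta'-\tilde\theta\|^2_{A(\lambda)}\ge1/\rho$. Each repetition accepts with probability at most $1/8$, so a majority accepts with probability at most $\delta/2$. This argument uses neither $\Theta_0$ nor $B$. The whole algorithm is therefore $\delta$-PAC on $\mathbb R^d$.

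Now suppose that (6) holds. Under $\tilde\theta$, a repetition accepts with probability at least $15/16$, by Markov's inequality. By Girsanov's theorem, the relative entropy of its law under $\tilde\theta$ with respect to its law under $\theta$ is at most

$$\tfrac12D\|\tilde\theta-\theta\|^2_{A(\lambda)}\le1/128 .$$

By Pinsker's inequality, it accepts under $\theta$ with probability at least $7/8$. A majority therefore accepts except with probability $\delta/3$.

**Step 5: Count the samples.** On these events, Step 2 uses at most $CJ\rho^*(s+\log(NJ/\delta))+CdJ$ pulls. Steps 3 and 4 use at most $C\rho^*\log(2d)(s+\log(N/\delta))+Cd$ pulls. The fallback at most doubles the total. ∎

## D Technical Lemmas

Both proofs use the same potentials. For a bounded continuous function $r$ on $[1,\infty)$, let $u_r(x)=0$ for $x\le1$, and for $x>1$ let

$$u_r(x)=(x^2-1)\int_1^x\frac{2}{(s^2-1)^2\phi(s)}\int_1^s(y^2-1)\phi(y)\,r(y)\,dy\,ds .$$

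The inner integral is $O((s-1)^2)$ near $1$. So $u_r(1)=u_r'(1)=0$, and $u_r(x)/(x^2-1)$ is bounded on bounded subsets of $(1,\infty)$.

Let $\mathcal Lu=u-xu'/2+u''/2$ and $P(x)=x^2-1$. Then $\mathcal LP=0$ and $\mathcal L(Pv)=(P^2\phi\,v')'/(2P\phi)$. Hence $\mathcal Lu_r=r$ on $(1,\infty)$, and $u_r'$ is locally Lipschitz on $\mathbb R$.

For a standard Brownian motion $W$, apply the Itô–Tanaka formula to $\zeta_t=W_t/\sqrt t$. It shows that, for any $t_0>0$,

$$t\,u_r(\zeta_t)-\int_{t_0}^tr(\zeta_s)\mathbf 1\{\zeta_s>1\}\,ds,\qquad t\ge t_0,\tag{7}$$

is a local martingale. Adding the same expression for $-W$ gives the corresponding statement with $|\zeta|$ in place of $\zeta$.

For $r\equiv1$, l'Hôpital's rule gives

$$u_1(x)\sim\frac{c_*}{x^3\phi(x)}\qquad\text{as }x\to\infty .\tag{8}$$

Since $|u_r|\le\|r\|_\infty u_1$, every $u_r$ is integrable against $\phi$.

### D.1 Proof of Lemma 1

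By monotone convergence, we may assume that $w$ is bounded. Let $r=\int w\,d\chi-w$. This function is nonincreasing and has mean zero under $\chi$. Hence $\int_1^sr\,d\chi\ge0$ for all $s\ge1$, and so $u_r\ge0$.

Apply (7) with $|\zeta|$, stopped at the minimum of $\tau\vee t_0$ and a localizing time. Drop the nonnegative terminal value, and remove the localization by dominated convergence. This gives

$$\mathbb E\int_{t_0}^{\tau\vee t_0}r(|\zeta_s|)\mathbf 1\{|\zeta_s|>1\}\,ds\ge-t_0\,\mathbb Eu_r(|\zeta_1|).$$

Let $t_0\to0$. Since $r\ge0$ on $[0,1]$, we conclude that $\mathbb E\int_0^\tau r(|\zeta_s|)\,ds\ge0$, which is the claim. ∎

### D.2 Proof of Lemma 2

Let $\zeta_t=Y_t/\sqrt t$, $F=\{\sigma_\infty>R^2\}$ and $m_R=\mathbb E_0[\sigma_\infty\wedge R^2]$.

**Step 1: The expected time.** On $\{Y_1>1\}$, the martingale $Y_t^2-t$ vanishes at $\sigma_\infty$. So for $t\ge1$,

$$t\,\mathbb E_0\big[(\zeta_t^2-1)\mathbf 1\{\sigma_\infty>t\}\big]=\mathbb E_0\big[(Y_1^2-1)\mathbf 1\{Y_1>1\}\big]=\phi(1).\tag{9}$$

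If $\mathbb E_0[\sigma_\infty]$ were finite, Wald's identity would give $\phi(1)=0$. Hence $m_R\to\infty$ as $R\to\infty$.

To survive from time $t$ to time $2t$, the path must stay above $\sqrt t$. By the reflection principle, this has conditional probability at most $\zeta_t-1\le(\zeta_t^2-1)/2$. Taking $t=R^2/2$ in (9) gives $R^2\,\mathbb P_0(F)\le\phi(1)$.

Under zero drift, the second stage of $\sigma_R$ has mean $R^2$. Therefore $\mathbb E_0[\sigma_R]\le m_R+1$.

**Step 2: The detection probability.** Under drift $u>1/R$, the second stage continues forever with probability $1-e^{-2(uR-1)}$. For smaller $u$ it stops almost surely. Changing measure at time $R^2$ and substituting $b=uR$ gives

$$\int_0^\infty\kappa(u)\frac{du}{u^3}=R^2\,\mathbb E_0\big[V(\zeta_{R^2})\mathbf 1_F\big],$$

where

$$V(x)=\int_1^\infty e^{bx-b^2/2}\big(1-e^{-2(b-1)}\big)\frac{db}{b^3}.$$

Since $\phi(x)e^{bx-b^2/2}=\phi(b-x)$, we have $x^3\phi(x)V(x)\to1$ as $x\to\infty$. By (8), $u_1\sim c_*V$. Consequently $u_1\le CV$ everywhere, and for each $\epsilon>0$ there is $C_\epsilon$ with

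$$c_*V(x)\ge(1-\epsilon)u_1(x)-C_\epsilon(x^2-1)\qquad\text{for }x\ge1 .\tag{10}$$

**Step 3: Compare the two.** For $1\le t\le R^2$,

$$0\le t\,u_1(\zeta_t)\le C\int_{1/R}^\infty e^{aY_t-a^2t/2}\,\frac{da}{a^3}.$$

The right side is a uniformly integrable martingale on this interval. So (7), with $r\equiv1$ and $t_0=1$, is a true martingale there. Stopping it at $\sigma_\infty\wedge R^2$ gives

$$R^2\,\mathbb E_0\big[u_1(\zeta_{R^2})\mathbf 1_F\big]\ge m_R-1 .$$

Together with (9) and (10), this yields

$$c_*\int_0^\infty\kappa(u)\frac{du}{u^3}\ge(1-\epsilon)(m_R-1)-C_\epsilon\phi(1).$$

Recall that $m_R\to\infty$ and $\mathbb E_0[\sigma_R]\le m_R+1$. Choose $R$ large, then choose $M$ large by monotone convergence, and adjust $\epsilon$. ∎
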